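# Lossless Concentric Circle Sampling of Manhattan Layouts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Concentric circle sampling encodes a layout clip as a matrix with one row per circle and one column per direction. It is treated as an approximation that needs more columns for more complicated layouts. In this paper, we ask how many columns are needed to lose nothing, when each entry integrates the layout along its arc and the circles may be spaced much more finely than the pixels. For Manhattan layouts, we prove that $q$ equal sectors starting on an axis are lossless exactly when 8 divides $q$. The required precision is governed by arithmetic. For real-valued pixel patterns in a disc of radius $R$ centered at a grid point, and any fixed such $q$, the condition number is $\exp(R^{(\log 4+o(1))/\log\log R})$. With about $R^\alpha$ sectors, $0<\alpha<1$, it is polynomial if and only if arcs of length $r^{1-\alpha}$ on circles of radius $r$ about the origin carry boundedly many lattice points. This is known for $\alpha>1/2$ and conjectured for all $\alpha>0$. After a suitable shift of the center by a fraction of a pixel, one column is lossless and polynomially conditioned, and every linear classifier on the pixels becomes a rank-one bilinear classifier.

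## 1. INTRODUCTION

Learning based tools in design for manufacturing see a layout only through its features. If two clips have the same features, no classifier can tell a hotspot in one from a safe pattern in the other. It is therefore useful to know exactly what a feature discards.

Concentric circle area sampling [2] takes eight samples on each of several circles around a point of interest, and the paper [3] optimizes the choice of circles. The paper [1] arranges the samples into a matrix, called matrix based concentric circle sampling (MCCS), and trains a bilinear classifier on it with a weighted nuclear norm penalty. It also makes the number of samples per circle a parameter, to be raised for complicated layouts. This suggests a question: **must the number of samples per circle grow with the complexity of the layout?**

In [1], each sample covers a small disc, so anything far from the sampling rays is invisible. We remove this obstacle by letting each sample integrate over its whole arc. A sample then seems unable to say where on the arc the material lies. However, layouts are Manhattan: their edges are horizontal or vertical. An edge at distance $a$ from the center meets the circle of radius $r$ at an angle determined by $\arcsin(a/r)$. Different edges give linearly independent functions of $r$, so the rows of the matrix hold the information that the columns lack.

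Several lines of work are related. Polar sampling theorems [4] and sampling along concentric circles [5] concern bandlimited functions, for which the angular rate grows with the radius. The paper [6] characterizes the sets of centers whose circular means determine a general compactly supported function, and a single center never suffices. The paper [8] computes Haar and Fourier transforms of layouts from their vertices. For piecewise constant conductivities, the paper [9] proves Lipschitz stability of reconstruction, and [10] shows that the constant grows exponentially with the number of pieces. The closest idea is Katz's observation [7] that one parallel projection determines a pixel image if its direction separates the pixels. Our shifted center is a circular analogue of that choice. We know of no earlier uniqueness or stability theorem for Manhattan patterns seen from one center.

Our contributions are as follows.

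- Equal sectors starting on an axis determine all Manhattan patterns exactly when their number is a multiple of eight (Theorem 1).
- Ideal angular low-pass filtering needs unboundedly many samples. We find the exact number for real-valued pixel patterns (Theorem 2).
- For real-valued pixel patterns, the worst condition number over discs of radius at most $N$ is $N^{\Theta(M+1)}$, where $M$ is the largest number of lattice points on a sector arc (Theorem 3). This ties the precision of MCCS to a conjecture of Cilleruelo and Granville (Corollary 1), and a related argument gives sharp asymptotics for a fixed number of sectors (Theorem 4).
- From a suitably shifted center, one sample per circle is polynomially stable, with exactly as many circles as pixels (Theorem 5).
- With enough circles, rank eight realizes every linear pixel classifier at a grid center, and rank one does so at the shifted center (Theorem 6).

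Section 2 gives the definitions. Section 3 treats exact recovery, Section 4 treats precision, and Section 5 applies the results to the classifier. Section 6 gives a numerical example, and Section 7 concludes.

## 2. PRELIMINARIES

**Definition 1 (Manhattan Pattern).** *A finite real linear combination $f$ of indicator functions of axis-parallel rectangles, with values on edges ignored. It is a grid pattern if the rectangles have integer coordinates, and a layout if its values are 0 and 1.*

**Definition 2 (Corner).** *A point $(a,b)$ with nonzero weight*
$$f(a^+,b^+)-f(a^-,b^+)-f(a^+,b^-)+f(a^-,b^-).$$

The jump of $f$ across a horizontal or vertical line changes only at corners.

**Definition 3 (Sector Feature).** *For $q$ sectors, squared radius $s$ and $1\le l\le q$,*
$$X_f(s,l)=\int_{2\pi(l-1)/q}^{2\pi l/q}f(\sqrt s\cos\theta,\sqrt s\sin\theta)\,d\theta .$$

Choosing $p$ values of $s$ gives the feature matrix $\mathbf X_f\in\mathbb R^{p\times q}$. A *sector arc* is the part of a circle in one open sector. Let $D_R$ be the open disc of radius $R$ about the center, which is the origin except in Theorem 5 and its application. We always assume that $R\ge2$ and that $R^2$ is an integer. Write $\|f\|_R$ for the largest absolute value of $f$ in $D_R$, and $\|X_f\|_R$ for the supremum of $|X_f(s,l)|$ over $s<R^2$ and all $l$.

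**Definition 4 (Condition Number).** *$\kappa(R,q)=\sup\|f\|_R/\|X_f\|_R$, over grid patterns that are nonzero in $D_R$.*

Let $M(R,q)$ be the largest number of lattice points on one sector arc in $D_R$. For $a,b\ge0$, let $Q_{a,b}$ be the quadrant $\{x>a,\ y>b\}$, cut off far outside the disc when necessary. For $s\ge a^2+b^2$, the circle meets this quadrant in an arc of angle
$$\psi_{a,b}(s)=\frac\pi2-\arcsin\frac a{\sqrt s}-\arcsin\frac b{\sqrt s}. \tag{1}$$
We use $|\arcsin z|\le\pi/2$ for complex $|z|\le1$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\log$ is the natural logarithm. Three known facts are needed.

**(F1)** The circle $x^2+y^2=n$ has at most $4\tau(n)$ lattice points, where the divisor function satisfies $\log\tau(n)\le(\log2+o(1))\log n/\log\log n$. If $n_\omega$ is the product of the first $\omega$ primes congruent to 1 modulo 4, its circle has $4\cdot2^\omega$ lattice points [13]. By the prime number theorem for progressions, $\log n_\omega\sim\omega\log\omega$.

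**(F2)** For $\beta<1/2$, an arc of length $r^\beta$ on a circle of radius $r$ about the origin contains a number of lattice points bounded in terms of $\beta$ [11]. The paper [12] conjectures this for all $\beta<1$.

**(F3)** Functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of a compact interval are approximated on that interval, by polynomials of degree less than $L$, with error $O(\rho^{-L})$ for a fixed $\rho>1$ [14].

## 3. LAYOUT FEATURE EXTRACTION

In this section, the samples are exact and all radii are available. We compare two ways to obtain the samples on a circle.

### 3.1 Sector Sampling

If $8\mid q$, the eight symmetries of the square permute the sectors. It is then enough to study a sector $(\phi_1,\phi_2)\subset(0,\pi/4)$. Let $\mathcal A$ be a locally finite set of positive numbers such that the edges of $f$ in the open first quadrant lie on the lines $x=a$ and $y=a$, $a\in\mathcal A$. We call $s$ *exceptional* if it is one of
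$$a^2+b^2,\qquad a^2/\cos^2\phi_i,\qquad a^2/\sin^2\phi_i\qquad(a,b\in\mathcal A,\ i=1,2), \tag{2}$$
omitting terms with zero denominator.

**Lemma 1.** *On an interval without exceptional values,*
$$X_f(s,l)=\gamma_0+\sum_{a\in\mathcal A}\gamma_a\arcsin\frac a{\sqrt s} \tag{3}$$
*with constant coefficients. At most one of the lines $x=a$ and $y=a$ meets the sector arc. The coefficient $\gamma_a$ is, up to sign, the jump of $f$ across that line, and is zero if neither line meets the arc. If $|f|\le F$ on the arc, then $|\gamma_0|\le\frac\pi2(F+\sum_a|\gamma_a|)$.*

*Proof.* Along the arc, $f$ is a step function. If it has values $f_0,\dots,f_k$ and steps at $\theta_1<\dots<\theta_k$, its integral is
$$\phi_2f_k-\phi_1f_0-\sum_j(f_j-f_{j-1})\theta_j .$$
The line $x=a$ can meet the arc only if $a^2>s/2$, and then at angle $\pi/2-\arcsin(a/\sqrt s)$. The line $y=a$ can meet it only if $a^2<s/2$, and then at angle $\arcsin(a/\sqrt s)$. The lines met and the values $f_j$ change only at exceptional $s$. Substitution gives all the claims. □

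**Theorem 1.** *If $8\mid q$, the values $X_f(s,l)$ with $s<R^2$ determine every Manhattan pattern in $D_R$. If $8\nmid q$, two distinct grid layouts have the same features at all radii.*

*Proof.* Let $8\mid q$. By linearity, we may assume that the features vanish. Differentiating Eq. (3) and multiplying by $-2s$ gives
$$\sum_a a\gamma_a(s-a^2)^{-1/2}=0$$
on an interval. If some $\gamma_a$ is nonzero, take the largest such $a$. By analyticity the identity holds for all $s>a^2$, and letting $s\downarrow a^2$ gives a contradiction. So $f$ is constant on the arc, and its zero integral makes it zero. This applies to all but finitely many radii.

If $8\nmid q$, the direction $\pi/4$ is interior to a sector. For large $a$, this sector contains the pixel $[a+1,a+2]\times[a,a+1]$ and its mirror image in the diagonal. These two layouts have the same features. □

### 3.2 Low-Pass Sampling

The standard way to sample a circle without aliasing is to keep the harmonics of order at most $K$. This is equivalent to taking $2K+1$ equispaced samples after an ideal filter. Define
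$$\mu(n)=\#\{(a,b)\in\mathbb Z_{\ge0}^2:a^2+b^2=n\},\qquad \mu_R=\max_{0\le n<R^2}\mu(n).$$

**Theorem 2.** *The harmonics of order at most $K$ on the circles in $D_R$ determine every real-valued grid pattern in $D_R$ if and only if $K\ge2\mu_R$. Thus exactly $4\mu_R+1$ samples per circle are needed.*

*Proof.* Let $K\ge2\mu_R$, and let $f$ be nonzero in $D_R$. Let $n$ be the least squared distance from the origin to a pixel on which $f\ne0$. On a circle with $n<s<n+1$, the pattern is nonzero and is supported in the $4\mu(n)$ pixels at squared distance $n$. Each of them meets the circle in one arc, so $f$ has at most $2K$ sign changes around the circle. As in the classical Sturm–Hurwitz argument, a product of factors $\sin((\theta-\theta_j)/2)$ gives a trigonometric polynomial of degree at most $K$ with the same signs as $f$. Its integral against $f$ is positive.

Now let $K<2\mu(n)$ with $n<R^2$. List the points counted by $\mu(n)$ as $(a_j,b_j)$, and put $u_j=a_j^2$. Choose $c_j$, not all zero, with $\sum_jc_ju_j^k=0$ for $0\le k\le\mu(n)-2$. Extend $\sum_jc_j1_{Q_{a_j,b_j}}$ from the first quadrant to a pattern $f$ that is odd in both $x$ and $y$. It is nonzero in $D_R$.

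By symmetry, only the harmonics $\sin2k\theta$ can be nonzero, and here $k\le\mu(n)-1$. An antiderivative of $\sin2k\theta$ is $P(\cos^2\theta)$ with $\deg P=k$. For $s>n$, the $j$-th quadrant therefore contributes
$$c_j\left[P\Big(\frac{u_j}s\Big)-P\Big(\frac{u_j+s-n}s\Big)\right].$$
The bracket is a polynomial in $u_j$ of degree at most $k-1$. Hence the contributions sum to zero. □

## 4. THEORETICAL JUSTIFICATIONS

We now pass to finitely many circles and finite precision. Unless stated otherwise, $8\mid q$.

### 4.1 Upper Bound

The feature is analytic between exceptional values. We recover the changes in its coefficients from neighboring pieces, which keeps errors from multiplying as the radius grows. We begin with a standard interpolation estimate.

**Lemma 2.** *There is an absolute $\vartheta<1$ with the following property. Let $G$ be holomorphic in $\operatorname{Re}z>0$, with $|G|\le B$. Suppose $|G|\le\varepsilon$ at points $z_1<\dots<z_L$ of $[1/4,3/4]$ whose gaps are at least $1/(40L)$. Then*
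$$|G(z)|\le700^L\varepsilon+\vartheta^LB\qquad(1\le\operatorname{Re}z\le4,\ |\operatorname{Im}z|\le1).$$

*Proof.* Put $\beta_j(z)=(z-z_j)/(z+z_j)$. Its modulus is at most 1 in the half-plane, and at most an absolute $\vartheta<1$ in the stated rectangle. Also,
$$\prod_{i\ne j}|\beta_i(z_j)|\ge\frac{(j-1)!\,(L-j)!}{(60L)^{L-1}}\ge(120e)^{-L}.$$
Hence $P(z)=\sum_jG(z_j)\prod_{i\ne j}\beta_i(z)/\beta_i(z_j)$ satisfies $|P|\le L(120e)^L\varepsilon$ in the half-plane. Since $G-P$ vanishes at every $z_j$, the Schwarz lemma gives $|G-P|\le(B+\sup|P|)\prod_j|\beta_j|$. Adding the two bounds proves the claim. □

**Lemma 3.** *Let $f$ be a grid pattern with at most $m$ corners on each sector arc in $D_R$. For every integer $T\ge C(m+1)\log R$,*
$$\|f\|_R\le qR^{C(m+1)}\varepsilon,\qquad \varepsilon=\max_{0<i<TR^2,\ l}|X_f(i/T,l)|.$$

*Proof.* Put $k=2m+4$. Let $L$ be the least integer with $8R^{7k+4}\vartheta^L\le1/2$. Then $L=O(k\log R)$, so we may assume $T\ge40L$. Fix a sector, which we may place in the first octant, and take $\mathcal A=\{1,2,\dots\}$.

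*Step 1: analytic pieces.* Apart from integers, the values in Eq. (2) form at most four sequences, each with gaps at least 3. For each integer $0\le n<R^2$, the interval $[n+1/4,n+3/4]$ therefore contains an open interval $I_n$ of length $1/10$ without exceptional values.

Let $G_n$ be the right side of Eq. (3) on $I_n$, with coefficients $\gamma_{a,n}$. Only $a^2\le n$ occurs, so $G_n$ is holomorphic in $\operatorname{Re}s>n$. Since $|\gamma_{a,n}|\le2\|f\|_R$ for $a\ge1$, Lemma 1 gives $|G_n|\le8R\|f\|_R$ there.

The interval $I_n$ contains $L$ multiples of $1/T$ with gaps at least $1/(40L)$. By Lemma 2, for $n\ge1$ both $G_{n-1}$ and $G_n$ are bounded on the disc $|s-(n+2)|\le1$ by
$$\eta=700^L\varepsilon+8R\vartheta^L\|f\|_R .$$

*Step 2: few coefficients change.* Put $\delta_a=\gamma_{a,n}-\gamma_{a,n-1}$ for $a\ge1$. From $I_{n-1}$ to $I_n$, the variable $s$ moves by at most $3/2$ and passes one integer. A coefficient can change in two ways:

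- Its line enters or leaves the sector. This affects at most four values of $a$.
- The crossing point passes a corner of $f$ on the sector arc $s=n$. This affects at most $2m$ values.

So at most $k$ of the $\delta_a$ are nonzero.

*Step 3: the changes are small.* Let $s_0=n+2$ and
$$\Phi(s)=-2s\,(G_n-G_{n-1})'(s)=\sum_aa\delta_a(s-a^2)^{-1/2}.$$
Cauchy's estimate gives $|\Phi|\le16R^2\eta$ for $|s-s_0|\le1/2$. For the indices with $\delta_a\neq0$, put
$$z_a=\frac1{s_0-a^2}\in[R^{-2},1/2],\qquad y_a=a\delta_a\sqrt{z_a}.$$
The $j$-th Taylor coefficient of $\Phi$ at $s_0$ is $\binom{-1/2}{j}\sum_ay_az_a^j$, and $|\binom{-1/2}j|\ge2^{-j}$. Thus
$$\Big|\sum_ay_az_a^j\Big|\le4^j\cdot16R^2\eta\qquad(j\ge0).$$
Distinct $z_a$ differ by at least $R^{-4}$. Combining these inequalities with the coefficients of the polynomial $\prod_{a'\ne a}(z-z_{a'})$ isolates $y_a$ and gives
$$|\delta_a|\le R|y_a|\le16R^3(5R^4)^{k-1}\eta\le R^{7k}\eta .$$

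*Step 4: summation.* Since $\gamma_{a,0}=0$ for $a\ge1$, we obtain $\sum_{a\ge1}|\gamma_{a,n}|\le R^{7k+3}\eta$. This sum bounds the oscillation of $f$ on every sampled arc with $s\in I_n$. The mean of $f$ on such an arc is at most $q\varepsilon$ in absolute value.

Every pixel that meets $D_R$ meets one of these arcs. Indeed, let its nearest vertex have squared norm $n$. If $n=0$, any sector in the pixel's quadrant works. Otherwise the ray through this vertex stays in the closed pixel for $n\le s\le n+1$. We take a sector whose closure contains the ray, on the pixel's side if the ray is an axis. Therefore
$$\|f\|_R\le R^{7k+3}\eta+q\varepsilon\le R^{7k+3}700^L\varepsilon+\tfrac12\|f\|_R+q\varepsilon .$$
Since $700^L=R^{O(k)}$, the lemma follows. □

### 4.2 Matching Lower Bound

Corners on the same circle enter the feature at the same radius, and they can cancel to high order. For binary layouts, we use a pigeonhole argument in the manner of Bloch and Pólya [15].

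**Lemma 4.** *Suppose a sector arc of $x^2+y^2=n$ contains $m\ge3$ lattice points, and let $R^2=n+1$. Then*
$$\kappa(R,q)\ge\frac{n^{(m-2)/2}}{5m}.$$
*Moreover, there are grid layouts $f,g$ that differ in $D_R$ and satisfy*
$$\|X_f-X_g\|_R\le11\,n^{1-\sqrt{(m-2)/(8\log_2n)}} .$$

*Proof.* Place the sector in the first octant. To each of the points $(a,b)$, attach the pixel $[a,a+1]\times[b,b+1]$. For $n<s<n+1$, the circle meets it in an arc of angle $\psi_{a,b}(s)$ that contains the direction of $(a,b)$. These arcs are disjoint. After discarding the two extreme points, the remaining $u=m-2$ arcs all lie in the sector.

At most one of the original points has $b^2<\sqrt n$. Two such points would give $a^2-a'^2<\sqrt n$ with $a>a'>\sqrt{n/2}$, which is impossible. If there is one, it is extreme and has been discarded. By Eq. (1), the remaining functions $\psi_1,\dots,\psi_u$ are holomorphic and bounded by 5 in $|s-n|<\sqrt n$. They vanish at $s=n$.

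Choose real $c_j$ with $\max|c_j|=1$ so that $\sum_jc_j\psi_j$ vanishes to order $u$ at $n$. This imposes $u-1$ linear conditions. The Schwarz lemma bounds the sum by $5u\,n^{-u/2}$ on $[n,n+1]$. The pattern with values $c_j$ on these pixels proves the first claim.

For the second claim, consider the $2^u$ subsets of the pixels, and note that $u\le\sqrt n$ and $n\ge11$. The $i$-th Taylor coefficient at $n$ of any subset's feature has modulus at most $5u\,n^{-i/2}$. Let $L\ge0$ be the largest integer with $n^{2L^2}<2^u$. Rounding the coefficients of orders $1,\dots,L$ to intervals of length $n^{-L/2}$ gives at most $n^{2L^2}$ outcomes. Two subsets have the same outcome, so their features differ on $[n,n+1]$ by at most
$$Ln^{-L/2}+5u\sum_{i>L}n^{-i/2}\le11\,n^{(1-L)/2}.$$
Finally, $L\ge\sqrt{u/(2\log_2n)}-1$. □

**Theorem 3.** *Let $N$ be a sufficiently large integer, let $8\mid q$ and $q\le N$, and put $M=M(N,q)$. Then*
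$$N^{c(M+1)}\le\max_{R\le N}\kappa(R,q)\le N^{C(M+1)} .$$
*The upper bound needs only $O((M+1)N^2\log N)$ circles. For some $R\le N$, two grid layouts differ in $D_R$ while their features there differ by at most $N^{C-c\sqrt{M/\log N}}$.*

*Proof.* Corners of grid patterns are lattice points, so Lemma 3 gives the upper bound.

For the lower bounds, take a sector arc with $M$ lattice points. Doubling coordinates preserves directions, so we may assume that its squared radius satisfies $N^2/4\le n<N^2$. Since $M\le N$, Lemma 4 proves both lower bounds when $M\ge4$. When $M\le3$, the pixel $[N-1,N]\times[0,1]$ has features $O(1/N)$, so $\kappa(N,q)\ge cN$. The statement about layouts is trivial in this case. □

For fixed $q$, (F1) gives $M\ge N^{c/\log\log N}$. Hence even binary layouts cannot always be distinguished with inverse polynomial accuracy.

**Corollary 1.** *Fix $0<\alpha<1$ and take $q=8\lceil R^\alpha\rceil$. The following statements are equivalent.*

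1. *$\kappa(R,q)$ is bounded by a polynomial in $R$.*
2. *Arcs of length $r^{1-\alpha}$ on circles of radius $r$ about the origin contain boundedly many lattice points.*

*Both hold for $\alpha>1/2$. Statement 1 for every $\alpha$ is equivalent to the conjecture in (F2).*

*Proof.* A sector arc of radius $r<R$ has length at most $r^{1-\alpha}$. So statement 2 bounds $M(R,q)$, and Lemma 3 gives statement 1.

Conversely, take an arc of length $r^{1-\alpha}$ with $r^2=n$ large, and let $R^2=n+1$. The arc meets boundedly many sectors and boundary rays. By Lemma 4 and $m\le\sqrt n$, statement 1 bounds the number $m$ of its lattice points in each sector. The last assertions follow from (F2). □

### 4.3 A Fixed Number of Sectors

The patterns of Lemma 4 lie at the edge of specially chosen discs. For fixed $q$, we now treat every radius, and we also show that instability occurs well inside the disc. We choose circles rich in lattice points as Erdős did for unit distances [16].

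**Lemma 5.** *For $0<\beta<1/2$ there are $C_\beta$ and $\rho>1$ with the following property. Let $a_j,b_j>0$ satisfy $a_j^2+b_j^2=n$ and $\beta\le b_j^2/n\le1/2$. If $\sum_jc_jb_j^{2i}=0$ for $0\le i<L$, then*
$$\Big|\sum_jc_j\psi_{a_j,b_j}(s)\Big|\le C_\beta\rho^{-L}\sum_j|c_j|\qquad(s\ge n).$$

*Proof.* With $t=n/s$ and $u=b^2/n$, Eq. (1) becomes
$$\frac\pi2-\arcsin\sqrt{t(1-u)}-\arcsin\sqrt{tu}.$$
For every $0<t\le1$, this is holomorphic in $u$ and bounded by 5 on $\{|u|<1,\ |1-u|<1\}$. Apply (F3) on $[\beta,1/2]$. The approximating polynomial contributes zero to the sum. □

**Theorem 4.** *Fix $q$ with $8\mid q$, and let $R\to\infty$.*

*(a) We have*
$$\kappa(R,q)=\exp\!\big(R^{(\log4+o(1))/\log\log R}\big),$$
*and the upper bound needs only $R^{2+o(1)}$ circles.*

*(b) Some real-valued grid pattern supported in $D_{R/2}$ has $\|f\|_R=1$ and*
$$\sup_{s>0,\ l}|X_f(s,l)|\le\exp\!\big(-R^{(\log2-o(1))/\log\log R}\big).$$

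*Proof.* (a) Lemma 3 and (F1) give the upper bound and the number of circles.

For the lower bound, fix a closed interval $\Theta$ of directions, of positive length, inside the first sector. Fix $\nu>0$ so small that $Q_{a,b}\cap D_R$ lies in this sector whenever $(a,b)$ has direction in $\Theta$ and norm at least $(1-\nu)R$.

The argument of $2+\mathrm i$ is an irrational multiple of $\pi$. Hence there is a fixed $j$ such that every nonzero Gaussian integer is moved into a direction in $\Theta$ by one of the multipliers $(2+\mathrm i)^k(2-\mathrm i)^{j-k}$, $0\le k\le j$.

Choose $\omega$ maximal with $5^jn_\omega\le\nu^2R^2$. By (F1), $\omega\sim2\log R/\log\log R$. The circle of squared radius $5^jn_\omega$ has $m\ge2^\omega/(j+1)$ lattice points with directions in $\Theta$. Scale them by an integer so that their norm lies in $[(1-\nu)R,R)$.

Choose weights, not all zero, that satisfy Lemma 5 with $L=m-1$. Let $f$ be the corresponding combination of quadrants. These weights are corner weights of $f$, so each has modulus at most $4\|f\|_R$. Therefore $\|X_f\|_R=O(m\rho^{-m})\|f\|_R$, which proves (a).

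(b) Fix a closed axis-parallel square of side $\lambda>0$ inside the first sector and inside $D_{1/2}$. Let $S$ be its dilation by $R$. Choose $\omega$ maximal with $n_\omega\le\lambda R$, so that $\omega\sim\log R/\log\log R$. Let
$$E=\{(a,b)\in S\cap\mathbb Z^2:\ n_\omega\mid a^2+b^2\}.$$
The congruence has $\prod_{\ell\mid n_\omega}(2\ell-1)\ge n_\omega2^\omega/(\omega+1)$ solutions modulo $n_\omega$, where $\ell$ runs over primes. The square $S$ contains at least $(\lambda R/2n_\omega)^2$ disjoint complete residue systems. Thus
$$|E|\ge\frac{R^2}{n_\omega}\,Y,\qquad Y=\frac{\lambda^22^\omega}{4(\omega+1)} .$$

The set $E$ lies on at most $R^2/n_\omega$ circles, and on at most $2R\le2R^2/n_\omega$ horizontal and vertical lines. Put $L=\lfloor Y\rfloor-3$. We ask for weights $c_e$, $e\in E$, that sum to zero on each of these lines and satisfy the $L$ conditions of Lemma 5 on each circle. There are fewer conditions than unknowns, so a nonzero solution exists.

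Let $f=\sum_ec_e1_{Q_e}$. The line conditions make $f$ vanish outside $S$. Its only nonzero feature is therefore
$$X_f(s,1)=\sum_{|e|^2<s}c_e\psi_e(s).$$
Applying Lemma 5 circle by circle bounds this by $O(R^2\rho^{-L})\|f\|_R$. Since $\log L\sim\omega\log2$, normalizing $f$ proves (b). □

### 4.4 Shifted Center

The instability comes from corners at equal distances from the center. A small shift removes all such coincidences.

**Theorem 5.** *Let $d=\lfloor4R\rfloor+5$, place the center at $(1/d,1/d^2)$, and take $q=1$. There is a set of circles in $D_R$, exactly as many as the pixels meeting $D_R$, such that every grid pattern satisfies*
$$\|f\|_R\le R^C\max_s|X_f(s,1)|,$$
*where the maximum is over these circles.*

*Proof.* Move the center to the origin and dilate by $d^2$. We obtain a grid pattern $g$, observed in the disc of radius $R'=d^2R$. Its edges lie on the lines $x=ad^2-d$ and $y=bd^2-1$, with $a,b\in\mathbb Z$. Its possible corners in the disc have $|a|,|b|\le R+1$ and squared norm
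$$d^4(a^2+b^2)-2ad^3-2bd^2+d^2+1 .$$
These numbers are distinct. Equality for two pairs forces $d\mid2(b-b')$, hence $b=b'$, and then $d\mid2(a-a')$, hence $a=a'$.

Let $\tilde g=\sum_hg\circ h$, summed over the eight symmetries of the square. Each octant feature of $\tilde g$ equals the full-circle integral of $g$. Moreover, $\tilde g$ has at most one corner on each octant arc. Lemma 3 gives $\|\tilde g\|_{R'}\le R^C\varepsilon$, where $\varepsilon$ is the largest of finitely many full-circle integrals in absolute value.

We now recover $g$ from $\tilde g$. A possible corner of $g$ lies on no axis or diagonal, so its eight images are distinct. None of the other seven is a possible corner, since they have the same norm. Hence $g$ and $\tilde g$ have the same weight at this point, and its modulus is at most $4\|\tilde g\|_{R'}$.

The axes are not edges of $g$, and for $t>0$,
$$\tilde g(t,0)=2\,[\,g(t,0)+g(-t,0)+g(0,t)+g(0,-t)\,].$$
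The four terms can jump only at $t\equiv-d,\ d,\ -1,\ 1\pmod{d^2}$, respectively. So every jump of $g$ along an axis has modulus at most $\|\tilde g\|_{R'}$. Also, $g(0,0)=\tilde g(0,0)/8$.

For $(x,y)$ in the disc, the difference $g(x,y)-g(x,0)-g(0,y)+g(0,0)$ is, up to sign, the sum of the corner weights in the rectangle spanned by the origin and $(x,y)$. This rectangle lies in the disc. It follows that $\|g\|_{R'}\le CR^2\|\tilde g\|_{R'}\le R^C\varepsilon$.

Finally, the matrix that maps pixel values to these integrals has full column rank. Select a square submatrix of largest absolute determinant. By Cramer's rule, every other row is a combination of the selected rows with coefficients in $[-1,1]$. Keeping only the selected circles therefore costs a factor $O(R^2)$. □

## 5. BILINEAR CLASSIFIER

The classifier of [1] uses the score $\operatorname{tr}(\mathbf W^\top\mathbf X_f)$ plus a bias. Its penalty is $\|\mathbf W\|_{\mathcal W,*}=\sum_iw_i\sigma_i(\mathbf W)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values and $0<w_1\le w_2\le\cdots$. The penalty favors low rank. We now determine what low rank excludes.

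A *pixel classifier* is a vector $\mathbf v$ indexed by the pixels $P$ that meet $D_R$. We say that $\mathbf W$ *realizes* $\mathbf v$ if
$$\operatorname{tr}(\mathbf W^\top\mathbf X_f)=\sum_Pv_Pf(P)$$
for every grid layout $f$. By linearity, the identity then holds for every grid pattern.

**Theorem 6.** *(a) Use the center and circles of Theorem 5, with any number $q$ of sectors. Every $\mathbf v$ is realized by a matrix of rank at most one with*
$$\|\mathbf W\|_{\mathcal W,*}\le w_1\sqrt q\,R^C\|\mathbf v\|_1 .$$

*(b) Use a grid center and a fixed $q$ with $8\mid q$, and let $R\to\infty$. With $R^{2+o(1)}$ suitable circles, every $\mathbf v$ is realized with rank at most eight. For any choice of $p$ circles, some $\mathbf v$ has no realization of rank below eight. Also, for some $\mathbf v$ that reads a single pixel of $D_{R/2}$, every realization satisfies*
$$\|\mathbf W\|_{\mathcal W,*}\ge\frac{w_1}{\sqrt{pq}}\exp\!\big(R^{(\log2-o(1))/\log\log R}\big).$$

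*Proof.* (a) By Theorem 5 and the Hahn–Banach theorem, $\sum_Pv_Pf(P)$ is a linear combination of the full-circle integrals. Its coefficient vector $\mathbf u$ satisfies $\|\mathbf u\|_1\le R^C\|\mathbf v\|_1$. These integrals are the row sums of $\mathbf X_f$. So $\mathbf W=\mathbf u\mathbf 1^\top$ realizes $\mathbf v$, and its penalty is $w_1\sqrt q\,\|\mathbf u\|_2$.

(b) By Theorem 4(a) for eight sectors, $\mathbf v$ is realized by a matrix with eight columns. Repeating each column $q/8$ times gives a realization for $q$ sectors of rank at most eight.

For the rank lower bound, take pixels $P_1,\dots,P_8$ inside the first sector and the disc. Let $h_1,\dots,h_8$ be the symmetries of the square. Set $v_{h_iP_j}=1$ if $i=j$, and set all other entries to zero. The feature matrix of $h_iP_j$ has at most one nonzero column. Its position depends only on $i$, and its value $\mathbf x_j$ depends only on $j$. The eight corresponding columns of any realization have inner products with $\mathbf x_1,\dots,\mathbf x_8$ that form the identity matrix. They are therefore linearly independent.

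For the norm lower bound, take $f$ from Theorem 4(b), and let $\mathbf v$ read a pixel on which $|f|=1$. Then
$$1\le\|\mathbf W\|_F\|\mathbf X_f\|_F\le w_1^{-1}\|\mathbf W\|_{\mathcal W,*}\sqrt{pq}\,\sup|X_f| .$$
The bound on $\sup|X_f|$ finishes the proof. □

Thus, with enough circles, a rank bound of eight excludes no linear classifier. Any restriction comes from the size of the penalty, and that size depends on the position of the center within a pixel.

## 6. NUMERICAL EXAMPLE

We evaluate the bounds for the 1200 nm clip of [1] on a 1 nm grid, so that $R=600$. The numbers below are calculations, and no detection experiment is claimed.

By the two-squares formula [13], a circle with squared radius below $360000$ contains at most 96 lattice points. This is attained at $n=359125=5^3\cdot13^2\cdot17$. Circles of integer radius below 600 contain at most 60. Hence $\mu_{600}=24$ and $M(600,8)=12$.

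**Table 1: Samples per circle needed to determine all real-valued grid patterns, for $R=600$.**

| Sampling rule | Samples per circle | Source |
|---|---|---|
| Discs of radius 2 on equispaced rays | more than 500 | see below |
| Ideal low-pass filter | 97 | Theorem 2 |
| Sectors, grid center | 8 | Theorem 1 |
| Whole circle, shifted center | 1 | Theorem 5 |

For the first row, note that $599\sin(\pi/q)>2+\sqrt2$ for $2\le q\le500$. A pixel midway between two rays, at radius 599, is then missed by every sampling disc.

On the disc of radius $\sqrt{359126}\approx599.3$, Lemma 4 gives a condition number above $9\cdot10^{25}$ for eight sectors. For sixteen sectors, one sector arc contains at least six of the lattice points, and the condition number exceeds $4\cdot10^9$.

## 7. CONCLUSION

In this paper, we show that the number of samples per circle need not grow with the complexity of a Manhattan layout, provided that each sample integrates over its arc and enough circles are used. Eight aligned sectors determine every such layout. For real-valued grid patterns, the precision is controlled by the number of lattice points on a sector arc. A suitable shift of the center makes the precision polynomial with one sample per circle.

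These results use far more circles than [1]. This is unavoidable for real-valued patterns, since recovery requires $pq\ge\pi R^2$. For binary layouts, our bounds on the number of bits of precision are not matched: the lower bound has order $\sqrt{M\log N}$ for large $M$, and the upper bound has order $M\log N$. Our binary examples also differ only near the boundary of the disc. We leave open whether binary layouts supported well inside the disc can be distinguished with polynomial precision from a grid center.
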